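# Padé Approximants and Minimax Estimation of Matrix Exponential Spatial Durbin Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Durbin regressors of a matrix exponential spatial model are irrelevant, nonlinear two-stage least squares is known to estimate the spatial parameter at the pointwise rate $n^{-1/4}$. This paper determines the best uniform rate when the outcome and the disturbances share a weights matrix. We consider exogenous regressors with $p$ spatial lags, whose coefficients are bounded and not all close to zero. Under rank and identification conditions, the minimax rate is $n^{-1/(4p+2)}$, which is $n^{-1/6}$ for the usual Durbin model. The lower bound holds for every estimator even under normal homoskedastic errors, and the hardest coefficients are those of the diagonal Padé approximant of the exponential function. For such errors we also find the exact local minimax constant. When $p$ grows, the rate is $\min\{1,p\,n^{-1/(4p+2)}\}$ under a quantitative rank condition. For $p=1$, the adaptive group lasso with its recommended tuning has a worst-case error of larger order than $n^{-1/8}$, while a lighter penalty gives both consistent selection and the minimax rate.

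## 1 Introduction and motivation

Spatial regressions often include the characteristics of neighbors, called Durbin regressors, together with spatial dependence in the outcome and in the disturbances. In the matrix exponential spatial specification (MESS) of LeSage and Pace (2007), dependence in the outcome enters through $e^{\lambda W}$, where $W$ is a spatial weights matrix. Debarsy et al. (2015) develop the large sample theory of the MESS(1,1), which has a second term $e^{\rho M}$ for the disturbances. Yang et al. (2023) review this literature and add an M-estimator. The choice $M=W$ is of particular interest, since commuting weights make the quasi maximum likelihood estimator robust to heteroskedasticity.

Jin and Lee (2018) found that Durbin regressors cause an irregularity, which is summarized in Section 7 of the review. In a model without a disturbance process, the nonlinear two-stage least squares (N2SLS) estimator of $\lambda$ has error of order $n^{-1/4}$ when the Durbin and endogenous regressors are irrelevant, and of order $n^{-1/2}$ otherwise. Their adaptive group lasso (AGLASSO) has error of order $n^{-1/2}$ in both cases, and the review recommends it. These results hold at fixed parameter values, and they leave open what accuracy can be guaranteed over the parameter space.

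In this paper, we answer this question for exogenous regressors with $p$ spatial lags. Our lower bounds use normal errors, and our upper bounds use rank and identification conditions on the regressors. First, for $M=W$, we show that the minimax rate near a point with $r$ redundant lags is $n^{-1/(4r+2)}$. For one redundant lag this is $n^{-1/6}$, which is slower than both pointwise rates. N2SLS with enough instruments attains it. Second, we obtain the exact local minimax constant under normal errors for every $r\ge1$. Third, we let $p$ grow and show that uniformly consistent estimation ceases to be possible at $p\approx\ln n/(4\ln\ln n)$. We also find the minimax rate when $M=0$ and $W$ is nonnegative, and the worst-case error of the AGLASSO when $p=1$.

The source of the slow rates appears in another part of the review, on the computation of matrix exponentials. The Padé approximant $P_r(u)/P_r(-u)$ agrees with $e^u$ up to an error of order $u^{2r+1}$ (Moler and Van Loan, 2003). Consequently, changing $\lambda$ by $\Delta$ can be offset, up to order $\Delta^{2r+1}$, by changing the Durbin coefficients from those of the denominator to those of the numerator. When $M=W$, the covariance matrix of the outcome depends only on $\lambda+\rho$, so it cannot reveal the change.

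Several strands of earlier work are related. Rotnitzky et al. (2000) and Dovonon and Hall (2018) give pointwise limit theory under singular information and second-order identification, where a higher-order term determines the sign of the estimation error. Heinrich and Kahn (2018) show that the minimax rate for a finite mixture with $r$ redundant components is $n^{-1/(4r+2)}$, rather than the rate $n^{-1/4}$ of Chen (1995). We take the distinction between pointwise and uniform rates from them, and we find the same exponents through a different construction. Leeb and Pötscher (2008) show that sparse estimators have poor maximal risk in regular models. Lee (2004) and Hayes and Levin (2024) study slow rates caused by large neighborhoods, and Yang and Wu (2026) obtain exact minimax constants near a set on which a parameter is unidentified. The slow rates here occur even when each unit has two neighbors and $\lambda$ is identified everywhere. We know of no earlier minimax bound for this model.

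Section 2 specifies the model. Section 3 gives the lower bound, and Section 4 gives estimators that attain it. Section 5 derives the exact constant. Section 6 allows the number of lags to grow, Section 7 considers model selection, and Section 8 concludes. The proofs are collected in an appendix.

## 2 Model specification

We consider the MESS(1,1) with $p\ge1$ spatial lags of the regressors,

$$
e^{\lambda W}Y=\alpha l+\sum_{j=0}^{p}W^jX\beta_j+U,\qquad e^{\rho M}U=V, \tag{2.1}
$$

where $Y$ is $n\times1$, $X$ is $n\times k$, $l$ is the vector of ones, and $V=(v_1,\dots,v_n)'$. We take $Wl=l$. If $W$ is not row-normalized, the intercept is treated as a column of $X$, and the term $\alpha l$ and the instrument $l$ are deleted throughout. For $p=1$, (2.1) is the Durbin model of Section 2 of Yang et al. (2023). If also $M=0$, it is the model of their Section 7 without endogenous regressors. Except in Section 6, $p$ is fixed.

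For a power series $f(z)=\sum_jf_jz^j$ with coefficients in $\mathbb R^k$, write $\langle f\rangle=\sum_jW^jXf_j$. Then $e^{tW}\langle f\rangle=\langle e^{tz}f\rangle$. With $b(z)=\sum_{j=0}^p\beta_jz^j$, the reduced form is

$$
Y=e^{-\lambda}\alpha l+\langle e^{-\lambda z}b\rangle+e^{-\lambda W}e^{-\rho M}V .
$$

Let $|\cdot|$ be the Euclidean norm, and let $\|\cdot\|_2$ and $\|\cdot\|_F$ be the spectral and Frobenius norms. Fix $c>0$ and $0<\underline b<\bar b$. For $0\le q\le p$, put $r=p-q$ and define

$$
\mathcal B_q=\Big\{b:\ \max_j|\beta_j|\le\bar b,\ \max_{j\ge q}|\beta_j|\ge\underline b\Big\},\qquad
\Theta_q=[-c,c]^2\times\mathbb R\times\mathcal B_q ,
$$

with elements $\theta=(\lambda,\rho,\alpha,b)$. On $\Theta_q$, at most the last $r$ lags are redundant. The full parameter space is $\Theta_0$. We call $\theta^*$ an *interior point of order $q$* if $|\lambda^*|<c$, $|\rho^*|<c$, $b^*$ has degree $q$, $|\beta_q^*|>\underline b$ and $\max_j|\beta_j^*|<\bar b$.

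Let $F=(l,X,WX,\dots,W^{2p+1}X)$ be the matrix of instruments.

**Assumption 1.** $W$ and $M$ have zero diagonals and uniformly bounded absolute row and column sums. $X$ is nonstochastic and $\|X\|_2=O(\sqrt n)$.

**Assumption 2.** The $v_i$ are independent with mean zero. Their variances are bounded away from zero and their fourth moments are uniformly bounded.

**Assumption 3.** The smallest eigenvalue of $F'F/n$ is bounded away from zero for large $n$.

**Assumption 4.** For every $\epsilon>0$, the quantity $n^{-1}|F'(al+\langle e^{\Delta z}b-\check b\rangle)|$ is bounded away from zero for large $n$, uniformly over $\epsilon\le|\Delta|\le2c$, $a\in\mathbb R$, $b\in\mathcal B_0$ and polynomials $\check b$ of degree at most $p$.

Assumption 2 allows heteroskedasticity of unknown form. Assumption 3 excludes asymptotic collinearity. Assumption 4 only separates values of $\lambda$ that are a fixed distance apart, so it imposes no rate. Appendix C shows that it follows from Assumptions 1 and 3 when $W$ is symmetric and $k=1$, and gives a sufficient condition for $k>1$. Section 6 contains an example.

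Throughout, $K$ is a positive constant that may change from line to line and does not depend on $n$ or $\theta$. Inequalities are understood to hold for large $n$.

## 3 A Padé approximation approach to lower bounds

Define

$$
P_r(u)=\sum_{j=0}^r\binom rj\frac{(2r-j)!}{(2r)!}u^j,\qquad
\kappa_r=\frac{(r!)^2}{(2r)!\,(2r+1)!}.
$$

For example, $P_1(u)=1+u/2$ and $P_2(u)=1+u/2+u^2/12$. The classical remainder formula for the Padé approximant (see Baker and Graves-Morris, 1996) is

$$
e^uP_r(-u)-P_r(u)=\frac{(-1)^ru^{2r+1}}{(2r)!}\int_0^1s^r(1-s)^re^{su}\,ds=(-1)^r\kappa_ru^{2r+1}+O(u^{2r+2}). \tag{3.1}
$$

It follows by integrating by parts $2r+1$ times. Given an interior point $\theta^*$ of order $q$ and a small $\Delta>0$, define $\theta_\pm\in\Theta_q$ by

$$
\lambda_\pm=\lambda^*\pm\frac\Delta2,\qquad
\rho_\pm=\rho^*\mp\frac\Delta2,\qquad
\alpha_\pm=\alpha^*e^{\pm\Delta/2},\qquad
b_\pm(z)=b^*(z)P_r(\pm\Delta z). \tag{3.2}
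$$

The means of $Y$ at these points differ by a vector of length $O(\sqrt n\,\Delta^{2r+1})$. Le Cam's two-point method (Tsybakov, 2009, Chapter 2) then gives the following bound.

**Theorem 3.1.** *Let Assumption 1 hold, and let $V\sim N(0,\sigma^2I_n)$ with $\sigma>0$ known. For $0\le q\le p$, put*

$$
\delta_n=\min\big\{n^{-1/(4r+2)},\ \|W-M\|_F^{-1}\big\},
$$

*where $1/0=\infty$. There is an $\epsilon>0$ such that, for large $n$,*

$$
\inf_{\hat\lambda}\ \sup_{\theta\in\Theta_q}\ \Pr\nolimits_\theta\big(|\hat\lambda-\lambda|\ge\epsilon\delta_n\big)\ge\tfrac14 ,
$$

*where the infimum is over all estimators.*

*Proof.* See Appendix B.1.

For $M=W$ and $p=1$, no likelihood, M-, GMM or Bayesian estimator has uniform error of smaller order than $n^{-1/6}$ on $\Theta_0$. This qualifies the remark in Section 7 of the review that the theory for the MESS(1,1) carries over to Durbin regressors. At $\beta_1=0$, the direction $(d\lambda,d\rho,d\alpha,d\beta_1)=(1,-1,\alpha,\beta_0)$ changes neither the mean nor the covariance matrix to first order, so the information matrix is singular.

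## 4 N2SLS estimation approach

### 4.1 Estimation with linear moments

Let $\Phi$ be a symmetric, possibly data-dependent, weighting matrix whose eigenvalues lie between two positive constants. The N2SLS estimator $(\tilde\lambda,\tilde\alpha,\tilde b)$ minimizes

$$
Q=g'\Phi g,\qquad g(\lambda,\alpha,b)=n^{-1}F'\big(e^{\lambda W}Y-\alpha l-\langle b\rangle\big), \tag{4.1}
$$

over $|\lambda|\le c$, $\alpha\in\mathbb R$ and all $b$ of degree at most $p$.

**Theorem 4.1.** *Under Assumptions 1–4, for every $0\le q\le p$,*

$$
\sup_{\theta\in\Theta_q}\mathrm E_\theta|\tilde\lambda-\lambda|^{4r+2}\le K/n .
$$

*The plug-in estimators of the average direct, indirect and total impacts have mean squared error at most $K/n$, uniformly over $\Theta_0$.*

*Proof.* See Appendix B.2.

Thus the minimax rate on $\Theta_q$ is $n^{-1/(4r+2)}$ when $M=W$, and more generally when $\|W-M\|_F=O(n^{1/(4r+2)})$. The estimator does not need to know $q$. The impact measures escape the slow rate because they depend only on the product $e^{-\lambda z}b(z)$.

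For $p=1$, our instruments include $W^3X$, whereas the example in the review stops at $W^2X$. The additional lag cannot be dropped in general.

**Theorem 4.2.** *Let $p=k=1$, and let Assumptions 1–3 hold. There is a $t_0>0$ such that the following holds for large $n$. If $\beta_0\neq0$ and $\beta_1=t\beta_0$ with $0<|t|\le t_0$, then the population moment conditions based on $(l,X,WX,W^2X)$ have a second solution, whose spatial parameter lies between $\lambda-3t$ and $\lambda-t$.*

*Proof.* See Appendix B.3.

### 4.2 Estimation without a disturbance process

When $M=0$, the covariance matrix of $Y$ is informative about $\lambda$. We use this information through a quadratic moment with zero diagonal, as in Lin and Lee (2010) and Debarsy et al. (2015). Let $\tilde V=e^{\tilde\lambda W}Y-\tilde\alpha l-\langle\tilde b\rangle$, and define

$$
S(t)=\tilde V'e^{-tW'}We^{-tW}\tilde V,\qquad
\hat\lambda_S=\tilde\lambda-\operatorname*{arg\,min}_{|t|\le1/\ln n}|S(t)| .
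$$

**Theorem 4.3.** *Let Assumptions 1–4 hold. Suppose that $M=0$, that $W$ has nonnegative entries, and that $\|W\|_F\to\infty$. Then $\hat\lambda_S-\lambda=O_p(\|W\|_F^{-1})$ uniformly over $\Theta_0$.*

*Proof.* See Appendix B.4.

Using $\hat\lambda_S$ when $\|W\|_F>n^{1/(4r+2)}$ and $\tilde\lambda$ otherwise, we see that Theorem 3.1 is also sharp for $M=0$ and nonnegative $W$. If $\|W\|_F^2$ is of order $n$, as with row-normalized weights and boundedly many neighbors, the rate $n^{-1/2}$ is attained uniformly and without model selection.

## 5 The exact local minimax risk

In this section, $M=W$ and $V\sim N(0,\sigma^2I_n)$ with $\sigma$ known. Fix an interior point $\theta^*$ of order $q<p$, and put

$$
h=n^{-1/(4r+2)},\qquad m=q+2r+1 .
$$

Let $\mathcal N_n=\{\theta:|\theta-\theta^*|\le\epsilon_n\}$, where $\epsilon_n\to0$ and $\epsilon_n/h\to\infty$. Let $x_*$ be the residual from regressing $e^{\rho^*W}W^mX\beta_q^*$ on $e^{\rho^*W}(l,X,\dots,W^{m-1}X)$, and define

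$$
J_n=\frac{|x_*|^2}{n\sigma^2},\qquad
\psi(\mu)=\mathrm E\big[1-\tanh(\mu^2+\mu Z)\big]^2,\quad Z\sim N(0,1).
$$

Since $m\le2p+1$, Assumptions 1 and 3 keep $J_n$ bounded away from zero and infinity. The function $\psi(\mu)$ is the Bayes risk for estimating a uniformly random sign $\xi$ from one $N(\xi\mu,1)$ observation.

**Theorem 5.1.** *In this setting, under Assumptions 1, 3 and 4,*

$$
\lim_{n\to\infty}(nJ_n)^{1/(2r+1)}\ \inf_{\hat\lambda}\ \sup_{\theta\in\mathcal N_n}\mathrm E_\theta(\hat\lambda-\lambda)^2
=C_r:=\frac14\sup_{\mu>0}\Big(\frac{2\mu}{\kappa_r}\Big)^{2/(2r+1)}\psi(\mu).
$$

*Proof.* See Appendix B.5.

A two-point problem gives the exact answer although the parameter has many dimensions. The reason is that the Padé approximant is unique. At the scale $h$, the only ambiguous parameter values are close to a pair of the form (3.2).

The upper bound uses this fact. For a power series $f$, write $f^h(u)=h^qf(u/h)$, and define

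$$
\pi_t(u)=\beta_q^*u^qP_r(tu),\qquad
\mu_n(t)=\tfrac12(-1)^{r+1}\kappa_r\sqrt{J_n}\,t^{2r+1}.
$$

Polynomials are measured in the coefficient norm $\|\cdot\|$ of Appendix A.

**Algorithm 1** (Local minimax estimation, with a constant $L>0$).

1. Compute the N2SLS estimator, and let $\hat t$ minimize $\|\tilde b^h-\pi_t\|$ over $|t|\le L$. If the minimum exceeds $\sqrt{\epsilon_n}$, return $\tilde\lambda$.
2. Otherwise, compute $\bar\lambda=\tilde\lambda-h\hat t/2$ and $T=x_*'e^{(\rho^*+\bar\lambda)W}Y/(\sigma|x_*|)$.
3. Return $\bar\lambda+(h\hat t/2)\tanh(\mu_n(\hat t)T)$.

Step 1 checks for an ambiguous pair, and Step 2 estimates its midpoint. Step 3 is the Bayes rule for a symmetric two-point prior, familiar from Casella and Strawderman (1981). The normalized maximal risk of the algorithm is asymptotically at most $C_r+KL^{-4r}$. Unlike N2SLS, it uses $\theta^*$ and $\sigma$, as a local minimax statement permits.

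## 6 Estimation with a growing number of lags

We now let $p=p_n\to\infty$, with $k$, $c$, $\underline b$ and $\bar b$ fixed. In this section, $F=(l,X,\dots,W^{3p+1}X)$, and the following condition replaces Assumptions 3 and 4.

**Assumption 5.** For some constant $K_0$, the smallest eigenvalue of $F'F/n$ is at least $K_0^{-p}$.

For example, place the units on a circle with weight $1/2$ on each of two neighbors, and draw one regressor with i.i.d. standard normal entries. Then $F'F/n$ differs by $O_p(p/\sqrt n)$ in Frobenius norm from a block diagonal matrix, whose blocks are $1$ and the moment matrix of the arcsine law on $[-1,1]$. The orthogonal polynomials of this law are the Chebyshev polynomials, whose coefficients are at most $3^j$ in absolute value in degree $j$. Hence the smallest eigenvalue of the moment matrix is at least $K^{-p}$. It follows that Assumption 5 holds with probability approaching one whenever $p=o(\ln n)$. For fixed $p$, the same design satisfies Assumptions 3 and 4.

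**Theorem 6.1.** *Let $p\to\infty$, $M=W$ and $V\sim N(0,\sigma^2I_n)$. Under Assumptions 1 and 5,*

$$
\inf_{\hat\lambda}\ \sup_{\theta\in\Theta_0}\mathrm E_\theta(\hat\lambda-\lambda)^2\ \asymp\ \min\big\{1,\ p^2n^{-1/(2p+1)}\big\},
$$

*with constants that do not depend on $p$. The lower bound does not need Assumption 5. The upper bound is attained by N2SLS with $\Phi=I$, and it remains valid for any errors satisfying Assumption 2.*

*Proof.* See Appendix B.6.

Under these conditions, uniformly consistent estimation is possible if and only if $p\,n^{-1/(4p+2)}\to0$. If $p\sim\gamma\ln n/\ln\ln n$, it is possible for $\gamma<1/4$ and impossible for $\gamma>1/4$.

## 7 Model selection

Let $p=1$. The AGLASSO adds a penalty proportional to $|\beta_1|$ to the criterion $Q$. As described in the review, the penalty level is chosen to minimize $Q-\Gamma_n1\{\beta_1=0\}$ at the penalized estimate, where $\Gamma_n\to0$ and $\sqrt n\,\Gamma_n\to\infty$.

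Let $Q_U$ be the unrestricted minimum of $Q$, and let $Q_R$ be its minimum subject to $\beta_1=0$. A penalized estimate with $\beta_1\ne0$ has criterion value at least $Q_U$, with equality at penalty zero. A large penalty gives $\beta_1=0$ and the value $Q_R-\Gamma_n$. Therefore, when all nonnegative penalty levels are considered, the tuned AGLASSO is the following estimator, apart from ties. Let $\hat\lambda_\Gamma$ be the restricted estimator if $Q_R-Q_U\le\Gamma_n$, and $\tilde\lambda$ otherwise.

**Theorem 7.1.** *Let $p=1$, let Assumptions 1–4 hold, and suppose that $\Gamma_n\to0$ and $n\Gamma_n\to\infty$.*

*(a) At each fixed $\theta\in\Theta_0$, the probability of selecting the restricted model tends to one if $\beta_1=0$, and to zero otherwise.*

*(b) $\sup_{\theta\in\Theta_0}\mathrm E_\theta(\hat\lambda_\Gamma-\lambda)^2\le K(n^{-1/3}+\Gamma_n^{1/2})$.*

*(c) There are $\epsilon>0$ and $\theta_n\in\Theta_0$ such that $\Pr_{\theta_n}(|\hat\lambda_\Gamma-\lambda_n|\ge\epsilon\Gamma_n^{1/4})\to1$.*

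*Proof.* See Appendix B.7.

Every sequence with $\sqrt n\,\Gamma_n\to\infty$ thus gives a worst-case error of larger order than $n^{-1/8}$. The order $n^{-1/4}$ suggested for $\Gamma_n$ gives $n^{-1/16}$. This does not contradict the pointwise results of Jin and Lee (2018).

In contrast, $\Gamma_n=(\ln n)/n$ gives consistent selection and the uniform rate $n^{-1/6}$, which is minimax for $M=W$. In regular regressions, consistent selection is incompatible with minimax rate optimality (Yang, 2005; Leeb and Pötscher, 2008). Here they are compatible for $\lambda$, because selection errors occur at the scale $\Gamma_n^{1/4}$, which can be made smaller than the minimax rate.

## 8 Conclusion and outlook

For the MESS Durbin model with $M=W$, and under the conditions stated above, we have reached three conclusions.

- With $r$ redundant lags, the minimax rate for $\lambda$ is $n^{-1/(4r+2)}$. Under normal errors, the Padé error constant $\kappa_r$ determines the exact local risk.
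- N2SLS attains this rate with $2p+1$ lags of the regressors as instruments, and it estimates the impact measures at the rate $n^{-1/2}$.
- For $p=1$, a selection penalty of order $(\ln n)/n$ preserves the rate, whereas the recommended penalties do not.

Some questions remain. Our upper bounds do not cover endogenous regressors. We have shown that Theorem 3.1 is sharp when $M$ is close to $W$, and when $M=0$ and $W$ is nonnegative, but not for arbitrary pairs of weights matrices. The finite sample effect of the additional instruments and the lighter penalty also deserves study.

# Appendix

## A Useful lemmas

Fix $R\ge1$ with $\|W\|_2\le R/2$ for all $n$, which is possible by Assumption 1. For a power series $f$, let $\|f\|=\sum_jR^j|f_j|$. This norm is submultiplicative under multiplication by scalar series. In particular,

$$
\|e^{tz}f\|\le e^{R|t|}\|f\|,\qquad |\langle f\rangle|\le K\sqrt n\,\|f\| .
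$$

Order symbols in $\Delta$, $h$ or $\epsilon_n$ for power series refer to this norm. Lemma 1 is classical, and we apply it coordinatewise to vector polynomials.

**Lemma 1.** *Consider pairs $(A,B)$ of real polynomials of degree at most $r$.*

*(a) The linear map from $(A,B)$ to the Taylor coefficients of orders $0,\dots,2r+1$ of $e^uA-B$ is a bijection.*

*(b) The map to the coefficients of orders $0,\dots,2r$ is onto, and its kernel is spanned by $(P_r(-u),P_r(u))$.*

*Proof.* Let $D$ denote differentiation. If the coefficients in (a) vanish, then $D^{r+1}(e^uA-B)=e^u(1+D)^{r+1}A$ is $O(u^{r+1})$. The polynomial $(1+D)^{r+1}A$ has degree at most $r$, so it is zero. Since $1+D$ preserves leading coefficients, $A=0$, and then $B=0$. Both spaces have dimension $2r+2$, which proves (a). Part (b) follows from (a) and (3.1). ∎

**Lemma 2.** *Let Assumptions 1, 3 and 4 hold. For $b\in\mathcal B_q$, $|\Delta|\le2c$, $a\in\mathbb R$ and any $\check b$ of degree at most $p$, put $f=e^{\Delta z}b-\check b$ and $d=n^{-1}|F'(al+\langle f\rangle)|$. Then*

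$$
|\Delta|^{2r+1}+|a|+\|f\|\le Kd .
$$

*Proof.* The case $\Delta=0$ follows from Assumption 3. Suppose that $0<|\Delta|\le\Delta_0$, where $\Delta_0\le1$ is a small constant. Define

$$
a_j=\Delta^{q-j}\beta_j,\qquad N=\max_{j\ge q}|a_j|,\qquad H=\max_{j\le2p+1}|f_j| .
$$

Then $N\ge\underline b$, and $|a_j|\le\bar b|\Delta|\le K|\Delta|N$ for $j<q$. For $j>p$,

$$
\Delta^{q-j}f_j=\sum_{i=0}^p\frac{a_i}{(j-i)!}. \tag{A.1}
$$

Let $A(u)=\sum_{i=0}^ra_{q+i}u^i$. Use (A.1) for $p<j\le q+2r+1$, noting that $q+2r+1\le2p+1$. It shows that the coefficients of orders $r+1,\dots,2r+1$ of $e^uA$ have norm at most $|\Delta|^{-2r-1}H+K|\Delta|N$. Apply Lemma 1(a) with $B$ equal to the Taylor polynomial of degree $r$ of $e^uA$. This gives $N\le K(|\Delta|^{-2r-1}H+|\Delta|N)$. For small $\Delta_0$, therefore,

$$
\underline b\,|\Delta|^{2r+1}\le N|\Delta|^{2r+1}\le KH. \tag{A.2}
$$

For $j>2p+1$ we have $j-q\ge2r+2$, so (A.1) gives $|f_j|\le K|\Delta|^{2r+2}N/(j-p)!$. By (A.2),

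$$
\sum_{j>2p+1}R^j|f_j|\le K|\Delta|H. \tag{A.3}
$$

Assumption 3 and (A.3) imply $d\ge K^{-1}(|a|+H)-K|\Delta|H$. Decreasing $\Delta_0$ if necessary, we get $|a|+H\le Kd$. The claim now follows from (A.2) and (A.3).

If $\Delta_0<|\Delta|\le2c$, Assumption 4 gives $d\ge1/K$. Since $\|e^{\Delta z}b\|\le K$, Assumption 3 gives $|a|+\|\check b\|\le K(1+d)$. The claim follows again. ∎

**Lemma 3.** *Let Assumptions 1–4 hold, let $\theta\in\Theta_q$ be the true value, and define*

$$
\zeta=\sum_{j\ge0}\frac{(2c)^j}{j!}\,n^{-1}|F'W^jU| .
$$

*Then $\mathrm E\zeta^2\le K/n$. For any candidate $(\check\lambda,\check\alpha,\check b)$ in (4.1), put $\Delta=\check\lambda-\lambda$, $a=e^\Delta\alpha-\check\alpha$ and $f=e^{\Delta z}b-\check b$. Then*

$$
|\Delta|^{2r+1}+|a|+\|f\|\le K\big(Q(\check\lambda,\check\alpha,\check b)^{1/2}+\zeta\big).
$$

*For the N2SLS estimator, the right side is at most $K\zeta$.*

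*Proof.* Since $\|\mathrm{Var}(U)\|_2\le K$, we have $\mathrm E|F'W^jU|^2\le KR^{2j}\|F\|_F^2$. Minkowski's inequality gives $\mathrm E\zeta^2\le K\|F\|_F^2/n^2\le K/n$. At the candidate,

$$
g=n^{-1}F'(al+\langle f\rangle)+n^{-1}F'e^{\Delta W}U ,
$$

so $\big||g|-d\big|\le\zeta$, and Lemma 2 applies. At the true value $d=0$, so the minimum of $Q$ is at most $K\zeta^2$. ∎

## B Proofs of main results

### B.1 Proof of Theorem 3.1

Consider the points (3.2), with $\Delta\le1$. By (3.1),

$$
\|e^{\Delta z}P_r(-\Delta z)-P_r(\Delta z)\|\le\kappa_r(R\Delta)^{2r+1}e^{R\Delta}.
$$

The difference of the two means is $y=\langle e^{-\lambda_+z}(e^{\Delta z}b_--b_+)\rangle$. Hence $|y|\le K\sqrt n\,\kappa_r(R\Delta)^{2r+1}$.

Let $G_\pm=e^{\rho_\pm M}e^{\lambda_\pm W}$, and put

$$
G=G_+G_-^{-1}=e^{\rho_+M}e^{\Delta W}e^{-\Delta M}e^{-\rho_+M}.
$$

The identity $e^{\Delta W}-e^{\Delta M}=\int_0^\Delta e^{sW}(W-M)e^{(\Delta-s)M}ds$ gives $\|G-I_n\|_F\le K\Delta\|W-M\|_F$. The Kullback–Leibler divergence of the law at $\theta_-$ from the law at $\theta_+$ is

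$$
\mathrm{KL}=\tfrac12\big[\mathrm{tr}(GG')-n-\ln\det(GG')\big]+\frac{|G_+y|^2}{2\sigma^2}.
$$

The eigenvalues of $GG'$ are bounded away from zero and infinity, so the bracket is at most $K\|GG'-I_n\|_F^2$. Thus

$$
\mathrm{KL}\le K\big\{\Delta^2\|W-M\|_F^2+n\kappa_r^2(R\Delta)^{4r+2}\big\}. \tag{B.1}
$$

Take $\Delta=2\epsilon\delta_n$, with $\epsilon$ so small that $\mathrm{KL}\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The events $\{|\hat\lambda-\lambda_\pm|<\Delta/2\}$ are disjoint, so the two error probabilities sum to at least $1/2$. ∎

### B.2 Proof of Theorem 4.1

Lemma 3 gives $|\tilde\lambda-\lambda|^{4r+2}\le K\zeta^2$, which proves the first claim. It also gives

$$
\|e^{-\tilde\lambda z}\tilde b-e^{-\lambda z}b\|=\|e^{-\tilde\lambda z}f\|\le K\zeta .
$$

Write $e^{-\lambda z}b=\sum_j\phi_jz^j$. The vectors of average direct and total impacts are $\sum_jn^{-1}\mathrm{tr}(W^j)\phi_j$ and $\sum_jn^{-1}(l'W^jl)\phi_j$, and the indirect impact is their difference. The multipliers of $\phi_j$ are at most $R^j$ in absolute value. Hence each impact is estimated with error at most $K\zeta$. ∎

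### B.3 Proof of Theorem 4.2

Let $x$ be the residual from regressing $W^2X$ on $(l,X,WX)$, and put $\omega_j=x'W^jX/|x|^2$. Then $\omega_0=\omega_1=0$, $\omega_2=1$ and $|\omega_j|\le KR^j$. At the spatial parameter $\lambda+\Delta$, the three linear coefficients can be chosen to satisfy all four population moments if and only if $x'\langle e^{\Delta z}(1+tz)\rangle=0$. For $\Delta\ne0$, division by $\Delta|x|^2$ turns this condition into

$$
0=\sum_{j\ge2}\omega_j\Big(\frac{\Delta^{j-1}}{j!}+\frac{t\Delta^{j-2}}{(j-1)!}\Big)=\frac\Delta2+t+O(\Delta^2+|t\Delta|),
$$

where the remainder is uniform in $n$. The series equals $t/2+O(t^2)$ at $\Delta=-t$ and $-t/2+O(t^2)$ at $\Delta=-3t$. For small $t_0$, it has a zero between them. ∎

### B.4 Proof of Theorem 4.3

All stochastic orders in this proof are uniform over $\Theta_0$. Let $\tau=\|W\|_F$, and let $\Delta$, $a$ and $f$ be as in Lemma 3 for the N2SLS estimator. By Theorem 4.1, we may work on the event $|\Delta|\le1/\ln n$. Put $s=\Delta-t$, so that $|s|\le2/\ln n$. Then

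$$
e^{-tW}\tilde V=e^{sW}V+w_t,\qquad w_t=e^{-t}al+\langle e^{-tz}f\rangle .
$$

By Lemma 3, $|w_t|\le K\sqrt n\,\zeta=O_p(1)$. Moreover, $|w_t'(W+W')e^{sW}V|\le K\zeta\,\Xi$, where

$$
\Xi=\sum_{i\ge0}\frac1{i!}\Big(|l'(W+W')W^iV|+\sum_{j\ge0}R^{-j}|X'W'^j(W+W')W^iV|\Big).
$$

Since $\|W\|_2\le R/2$, we have $\mathrm E\,\Xi\le K\sqrt n$. The terms of $S(t)$ that involve $w_t$ are therefore $O_p(1)$, uniformly in $t$.

The remaining term is

$$
V'e^{sW'}We^{sW}V=V'WV+s\,V'(W'W+W^2)V+\sum_{i+j\ge2}\frac{s^{i+j}}{i!\,j!}V'W'^iW^{j+1}V .
$$

For any matrix $A$, Assumption 2 gives $\mathrm{Var}(V'AV)\le K\|A\|_F^2$. The singular value decomposition shows that $\mathrm E|V'AV|$ is at most $K$ times the sum of the singular values of $A$. For $A=W'^iW^{j+1}$ with $i+j\ge2$, that sum is at most $\tau^2R^{i+j-1}$. Hence the last series is $s^2O_p(\tau^2)$, uniformly in $s$.

The zero diagonal of $W$ gives $V'WV=O_p(\tau)$. The diagonal of $W^2$ is nonnegative, so $D_n=\tau^{-2}\mathrm E\,V'(W'W+W^2)V$ is bounded away from zero. We conclude that, uniformly in $t$,

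$$
S(t)=(\Delta-t)\,\tau^2\,(D_n+o_p(1))+O_p(\tau).
$$

The value $t=\Delta$ is feasible, so the minimum of $|S|$ is $O_p(\tau)$. At the minimizer, $\hat\lambda_S-\lambda=\Delta-t=O_p(1/\tau)$. ∎

### B.5 Proof of Theorem 5.1

It suffices to argue along subsequences on which $J_n\to J$. Let $\mu(t)=\lim\mu_n(t)$. Since $\psi$ is even,

$$
\sup_t\tfrac14t^2\psi(\mu(t))=J^{-1/(2r+1)}C_r. \tag{B.2}
$$

This is finite, because comparison with the sign rule gives $\psi(\mu)\le4\Pr(Z>|\mu|)$. We show that $h^{-2}$ times the minimax risk converges to (B.2).

**Lower bound.** Fix $t>0$ and let $\Delta=th$. By Assumptions 1 and 3,

$$
x_*=e^{\rho^*W}\big(a_nl+\langle\beta_q^*z^m+\gamma_n\rangle\big),
$$

where $a_n$ is bounded and $\gamma_n$ is a polynomial of degree less than $m$ with bounded coefficients. For the points (3.2),

$$
e^{\Delta z}b_--b_+=(-1)^r\kappa_r\Delta^{2r+1}z^{2r+1}b^*(z)+O(\Delta^{2r+2}),
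$$

and the leading term of $z^{2r+1}b^*(z)$ is $\beta_q^*z^m$.

We can add $\Delta^{2r+1}\eta z^j+O(\Delta^{2r+2})$ to this difference, for any $j<m$ and bounded $\eta\in\mathbb R^k$, by changing $b_\pm$ by $O(\Delta)$. For $j<q$, change the $j$th coefficient of $b_+$. For $j=q+i$ with $0\le i\le2r$, Lemma 1(b) provides $A_i$ and $B_i$ of degree at most $r$ with $e^uA_i-B_i=u^i+O(u^{2r+1})$. Add $\Delta^{2r+1-i}\eta z^qA_i(\Delta z)$ to $b_-$ and $\Delta^{2r+1-i}\eta z^qB_i(\Delta z)$ to $b_+$.

After these changes and a change of order $\Delta^{2r+1}$ in $\alpha_+$, we have two points within $O(h)$ of $\theta^*$, hence in $\mathcal N_n$, such that

$$
(e^\Delta\alpha_--\alpha_+)l+\langle e^{\Delta z}b_--b_+\rangle=(-1)^r\kappa_r\Delta^{2r+1}e^{-\rho^*W}x_*+y_n,
$$

where $|y_n|=O(\sqrt n\,\Delta^{2r+2})=o(1)$. The two normal laws have the same covariance matrix, because $\lambda_\pm+\rho_\pm=\lambda^*+\rho^*$. Their standardized mean difference is $\sigma^{-1}e^{\rho_+W}$ times the last display. Its length tends to $\kappa_rt^{2r+1}\sqrt J=2|\mu(t)|$.

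The Bayes risk of the uniform prior on the two points is therefore $\frac14t^2h^2\{\psi(\mu(t))+o(1)\}$. Taking the supremum over $t$ gives the lower bound.

**Upper bound.** Let $\hat\lambda$ be the output of Algorithm 1, and let $\mathcal G$ be the event that the algorithm reaches Step 2. Take any sequence of true values $\theta\in\mathcal N_n$, and put $s=(\tilde\lambda-\lambda)/h$. For large $n$, $\mathcal N_n\subset\Theta_q$, so Theorem 4.1 gives $\mathrm E|s|^{4r+2}\le K$. Since $|\hat\lambda-\lambda|/h\le|s|+L$ and $r\ge1$, the normalized squared error is uniformly integrable.

*Step 1: an error of order $h$ forces a Padé pair.* Since $\sqrt n\,\zeta$ is tight, we may work on the event $\sqrt n\,\zeta\le K_1$ for an arbitrary fixed $K_1$. Lemma 3 then gives $|s|\le K$ and $\|f\|\le Kh^{2r+1}$. The $j$th coefficient of $f^h$ is $h^{q-j}f_j=O(h^{m-j})$. Thus

$$
\text{the coefficients of orders }0,\dots,m-1\text{ of }e^{su}b^h-\tilde b^h\text{ are }O(h). \tag{B.3}
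$$

The coefficients of $b^h$ below order $q$ are $O(h)$, and by (B.3) so are those of $\tilde b^h$. Write $b^h=u^qA+O(h)$ and $\tilde b^h=u^qB+O(h)$, where $A$ and $B$ have degree at most $r$ and $A(0)=\beta_q$. The coefficients of orders $0,\dots,2r$ of $e^{su}A-B$ are then $O(h)$.

Fix $\epsilon>0$ and suppose that $|s|\ge\epsilon$. Lemma 1(b), applied in the variable $su$, gives $(A,B)=\eta\,(P_r(-su),P_r(su))+O(h)$ for some $\eta\in\mathbb R^k$. Evaluation at zero shows that $\eta=\beta_q^*+O(\epsilon_n)$. Therefore

$$
|s|\ge\epsilon\quad\Longrightarrow\quad b^h=\pi_{-s}+O(\epsilon_n)\ \text{ and }\ \tilde b^h=\pi_s+O(\epsilon_n), \tag{B.4}
$$

with constants that depend on $\epsilon$ and $K_1$. As $\epsilon_n=o(\sqrt{\epsilon_n})$, this implies $\Pr(\mathcal G^c,\ \epsilon\le|s|\le L)\to0$. Consequently,

$$
h^{-2}(\hat\lambda-\lambda)^2\,1_{\mathcal G^c}\le s^2\,1\{|s|>L\}+o_p(1). \tag{B.5}
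$$

*Step 2: true values away from Padé pairs.* Pass to a subsequence along which $b^h$ converges or $\|b^h\|\to\infty$. Suppose first that $b^h$ does not converge to any $\pi_t$. Then (B.4) gives $s=o_p(1)$. Since $p\le m-1$, (B.3) gives $\|\tilde b^h-b^h\|=o_p(1+\|b^h\|)$. The set $\{\pi_t:|t|\le L\}$ is compact, so $\Pr(\mathcal G)\to0$.

*Step 3: true values near a Padé pair.* Suppose instead that $b^h\to\pi_t$ for some $t\in\mathbb R$. The coefficient of $u^{q+1}$ in $\pi_t$ is $\beta_q^*t/2$. Hence (B.4) gives $\min\{|s|,|s+t|\}=o_p(1)$. By (B.3), the same coefficient of $\tilde b^h$ is $\beta_q^*(s+t/2)+o_p(1)$. On $\mathcal G$, it is also $\beta_q^*\hat t/2+o(1)$. It follows that, on $\mathcal G$,

$$
\hat t=t+2s+o_p(1),\qquad |\hat t|=|t|+o_p(1),\qquad (\bar\lambda-\lambda)/h=-t/2+o_p(1). \tag{B.6}
$$

Put $\phi=e^{(\bar\lambda-\lambda)z}b$. By (B.6), $\phi^h=\beta_q^*u^qe^{-tu/2}P_r(tu)+o_p(1)$. Multiplying (3.1) by $e^{-u/2}$ shows that the coefficient of $u^{2r+1}$ in $e^{-u/2}P_r(u)$ is $(-1)^{r+1}\kappa_r/2$. Since $h^{m-q}=n^{-1/2}$,

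$$
\sqrt n\,\phi_m=\tfrac12(-1)^{r+1}\kappa_rt^{2r+1}\beta_q^*+o_p(1),\qquad
\sqrt n\sum_{j>m}R^j|\phi_j|=O_p(h). \tag{B.7}
$$

The vector $x_*$ is orthogonal to $e^{\rho^*W}l$, so

$$
T=\frac{x_*'e^{\rho^*W}\langle\phi\rangle}{\sigma|x_*|}+\frac{x_*'e^{(\rho^*-\rho+\bar\lambda-\lambda)W}V}{\sigma|x_*|}.
$$

It is also orthogonal to $e^{\rho^*W}W^jX$ for $j<m$, and $x_*'e^{\rho^*W}W^mX\beta_q^*=|x_*|^2$. By (B.7), the first term is $\mu(t)+o_p(1)$.

In the second term, the scalar in the exponent is $o_p(1)$, and $\sum_{j\ge1}|x_*'W^jV|/(j!\,|x_*|)$ has bounded expectation. The term therefore equals $Z_n+o_p(1)$, where $Z_n=x_*'V/(\sigma|x_*|)$ is standard normal. Finally, the function $t\mapsto t\tanh(\mu_n(t)T)$ is even. By (B.6), on $\mathcal G$,

$$
(\hat\lambda-\lambda)/h=-\tfrac12t\big[1-\tanh\big(\mu(t)^2+\mu(t)Z_n\big)\big]+o_p(1). \tag{B.8}
$$

*Step 4: conclusion.* We have $\mathrm E\,s^21\{|s|>L\}\le KL^{-4r}$, with $K$ independent of $L$. Combining (B.2), (B.5), Step 2, (B.8) and uniform integrability gives

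$$
\limsup_n\,h^{-2}\,\mathrm E(\hat\lambda-\lambda)^2\le J^{-1/(2r+1)}C_r+KL^{-4r}.
$$

The sequence of true values was arbitrary, so this bounds the maximal risk over $\mathcal N_n$. Letting $L\to\infty$ completes the proof. ∎

### B.6 Proof of Theorem 6.1

In this proof, $K$ does not depend on $p$.

**Lower bound.** Use (3.2) with $q=0$, $r=p$ and a fixed interior point of order zero. The coefficients of $P_p$ lie in $(0,1]$ and $P_p(0)=1$, so $b_\pm\in\mathcal B_0$ for $\Delta\le1$. The constant in (B.1) does not depend on $p$, and

$$
\kappa_p\le\frac1{(2p+1)!}\le\Big(\frac e{2p+1}\Big)^{2p+1}.
$$

For $\Delta=\epsilon\min\{1,p\,n^{-1/(4p+2)}\}$, we get $\mathrm{KL}\le K(eR\epsilon)^{4p+2}\le1/2$ when $\epsilon$ is small. As in Appendix B.1, the maximal mean squared error is at least $\Delta^2/16$.

**Upper bound.** Use the notation of Lemmas 2 and 3 with the enlarged $F$. Let $0<|\Delta|\le2c$ and $D=d/dz$. Define

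$$
w=(\Delta+D)^{p+1}b,\qquad N=\max_{i\le p}|D^iw(0)|,\qquad H=\max_{j\le3p+1}|f_j| .
$$

The polynomial $w$ has degree at most $p$, and $D^{p+1}f=e^{\Delta z}w$. Leibniz's rule, applied to $w=e^{-\Delta z}D^{p+1}f$ and to $e^{\Delta z}w$, gives

$$
N\le(1+2c)^p(2p+1)!\,H,\qquad j!\,|f_j|\le(1+2c)^jN\quad(j>p).
$$

Hence

$$
\sum_{j>3p+1}R^j|f_j|\le\frac{K^pN}{(3p+2)!}\le K^pp^{-p}H .
$$

Since $\|F\|_F\le K^p\sqrt n$, Assumption 5 gives $d\ge K_0^{-p}H-K^pp^{-p}H$. Thus $H\le K^pd$ for large $p$.

On polynomials of degree at most $p$, the operator $D$ is nilpotent. We can therefore invert the definition of $w$:

$$
b=\sum_{i=0}^p(-1)^i\binom{p+i}{i}\Delta^{-p-1-i}D^iw .
$$

It follows that $\underline b\le\max_j|D^jb(0)|\le K^p|\Delta|^{-2p-1}N$. Combining these bounds,

$$
|\Delta|^{2p+1}\le K^p(2p+1)!\,d .
$$

For N2SLS with $\Phi=I$, the proof of Lemma 3 gives $d\le2\zeta$ and $\mathrm E\zeta^2\le K^p/n$. Jensen's inequality and $(2p+1)!\le(2p+1)^{2p+1}$ now yield $\mathrm E\Delta^2\le Kp^2n^{-1/(2p+1)}$. Also, $\Delta^2\le4c^2$. ∎

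### B.7 Proof of Theorem 7.1

Let $\Delta$ and $f$ be as in Lemma 3 for the restricted estimator. Its polynomial is constant, so

$$
f_1=\beta_1+\Delta\beta_0,\qquad f_2=\Delta f_1-\tfrac12\Delta^2\beta_0 .
$$

These equations give $\Delta^2|\beta_0|\le K\|f\|$, and then $\Delta^2|\beta_1|\le K\|f\|$. Since $b\in\mathcal B_0$, we have $\Delta^2\le K\|f\|$. When the restricted model is selected, $Q_R\le\Gamma_n+K\zeta^2$, and Lemma 3 gives

$$
\Delta^2+\|f\|\le K(\Gamma_n^{1/2}+\zeta). \tag{B.9}
$$

**Proof of (a).** If $\beta_1=0$, then $Q_R\le K\zeta^2=o_p(\Gamma_n)$. If $\beta_1\ne0$, selecting the restricted model requires $|\beta_1|\le|f_1|+\bar b|\Delta|=o_p(1)$ by (B.9). This has probability tending to zero.

**Proof of (b).** Use (B.9) when the restricted model is selected and Theorem 4.1 otherwise.

**Proof of (c).** Take $\lambda=\rho=\alpha=0$ and $b=\beta_0(1+tz)$, where $|\beta_0|=\underline b$ and $t=2\epsilon\Gamma_n^{1/4}$. The restricted candidate $(-t,0,\beta_0)$ has $d\le K\|e^{-tz}(1+tz)-1\|\le Kt^2$. Hence $Q_R\le K(t^4+\zeta^2)$. For small $\epsilon$, we have $Q_R<\Gamma_n$ with probability approaching one, and the restricted model is then selected. For the restricted estimator, Lemma 3 gives

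$$
\underline b\,|t+\Delta|=|f_1|\le K(t^2+\zeta)=o_p(t).
$$

Thus $|\Delta|\ge t/2$ with probability approaching one. ∎

## C Details of the identification conditions

Let $X_c$ be $X$ with its column means removed. If the term $\alpha l$ is absent, let $X_c=X$.

**Lemma 4.** *Let Assumptions 1 and 3 hold, and let $W$ be symmetric. Suppose that there are a positive definite matrix $\Omega$ and scalars $\nu_{nj}$ such that $n^{-1}X_c'W^jX_c-\nu_{nj}\Omega\to0$ for each $j\ge0$. This is automatic when $k=1$. Then Assumption 4 holds.*

*Proof.* Otherwise, there is a sequence along which $d=n^{-1}|F'(al+\langle f\rangle)|\to0$, where $f=e^{\Delta z}b-\check b$ and $\epsilon\le|\Delta|\le2c$. By Assumption 3, $a$ and $\check b$ are bounded. Pass to a subsequence along which $\Delta$, $b$ and $\check b$ converge. The limits of $\Delta$ and $b$ are nonzero.

Consider the spectral measures of $W$ with respect to the first column of $X_c/\sqrt{n\Omega_{11}}$. They have bounded mass and are supported on $[-R,R]$. Along a further subsequence, they converge weakly to a measure $\nu$, and then $n^{-1}X_c'W^jX_c\to\Omega\int z^j\,d\nu$. By Assumption 3, the square of every nonzero polynomial of degree at most $2p+1$ has a positive $\nu$-integral. Hence the support of $\nu$ has at least $2p+2$ points.

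For $i\le2p+1$, the columns of $W^iX_c$ are orthogonal to $l$, when that term is present, and are bounded linear combinations of the columns of $F$. Thus $d\to0$ implies that the limiting $f$ satisfies

$$
\int z^if(z)\,d\nu(z)=0,\qquad i=0,\dots,2p+1 .
$$

Let $\varphi$ be a coordinate of $f$ for which the corresponding coordinate of $b$ is nonzero. Its derivative of order $p+1$ is $e^{\Delta z}$ times a nonzero polynomial of degree at most $p$. By Rolle's theorem, $\varphi$ has at most $2p+1$ real zeros.

Choose a nonzero polynomial $\chi$ whose zeros are simple and are exactly the sign changes of $\varphi$, with $\chi\varphi\ge0$. Its degree is at most $2p+1$, so $\int\chi\varphi\,d\nu=0$. Then $\nu$ is supported on the zeros of $\varphi$, which is a contradiction. ∎

## References

Baker, G. A. and Graves-Morris, P. (1996). *Padé Approximants*. Cambridge University Press, second edition.

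Casella, G. and Strawderman, W. E. (1981). Estimating a bounded normal mean. *The Annals of Statistics*, 9(4):870–878.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *The Annals of Statistics*, 23(1):221–233.

Debarsy, N., Jin, F., and Lee, L.-F. (2015). Large sample properties of the matrix exponential spatial specification with an application to FDI. *Journal of Econometrics*, 188(1):1–21.

Dovonon, P. and Hall, A. R. (2018). The asymptotic properties of GMM and indirect inference under second-order identification. *Journal of Econometrics*, 205(1):76–111.

Hayes, A. and Levin, K. (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *The Annals of Statistics*, 46(6A):2844–2870.

Jin, F. and Lee, L.-F. (2018). Irregular N2SLS and LASSO estimation of the matrix exponential spatial specification model. *Journal of Econometrics*, 206(2):336–358.

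Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. *Econometrica*, 72(6):1899–1925.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics*, 142(1):201–211.

LeSage, J. P. and Pace, R. K. (2007). A matrix exponential spatial specification. *Journal of Econometrics*, 140(1):190–214.

Lin, X. and Lee, L.-F. (2010). GMM estimation of spatial autoregressive models with unknown heteroskedasticity. *Journal of Econometrics*, 157(1):34–52.

Moler, C. and Van Loan, C. (2003). Nineteen dubious ways to compute the exponential of a matrix, twenty-five years later. *SIAM Review*, 45(1):3–49.

Rotnitzky, A., Cox, D. R., Bottai, M., and Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli*, 6(2):243–284.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

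Yang, K. and Wu, Y. (2026). Exact global minimax risk near nonidentification. arXiv:2610.32546.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika*, 92(4):937–950.

Yang, Y., Doğan, O., Taşpınar, S., and Jin, F. (2023). A review of cross-sectional matrix exponential spatial models. arXiv:2311.14813.
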